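\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Near-Optimal Isolation of Interference-Coupled RAN Slices Without Load Exchange\\ in Planar Multi-Band Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Slices of a radio access network (RAN) that share frequencies in neighboring cells slow each other down. The remedy of Hashemian and Ashtiani is a lookup table indexed by the state of the whole network, which obliges competing operators to disclose their loads. In this report, we show that in the plane a local rule does nearly as well as any centralized policy. We assume bounded cell density and interference range, bounded rates and contracts, fixed transmit powers, exponential flow sizes, and a spectrum of $F$ identical bands. Each slice reserves channels by instantaneous random probes, to which its neighbors answer with one bit. The reservations have an exact product-form distribution, and the traffic of one slice has no effect on any other. If some policy can meet the throughput and delay contracts near a slice whose Poisson traffic is at least its contracted rate, then our rule meets that slice's contract up to a factor $1\pm O(\eps)$. This takes $O(\eps^{-2}\log\frac1\eps)$ bands and feasibility within $O(\eps^{-1}\log\frac1\eps)$ hops, and both bounds are optimal up to the logarithm. From any initial state, every such slice also gets its expected throughput over a time window whose length, though doubly exponential in a power of $1/\eps$, is independent of the network size. On general bounded-degree networks, no local policy has this last property.
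\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{N}{etwork} slicing lets several mobile virtual network operators (MVNOs) run their services over one infrastructure. Each operator expects isolation: its slice should deliver an agreed throughput and delay whatever the other slices do. In the RAN this expectation conflicts with frequency reuse. A flow in one cell lowers the link capacity of overlapping channels in nearby cells. The flows on those channels then last longer and cause more interference in turn.

Hashemian and Ashtiani \cite{HA} model this coupling by a network of state-dependent queues. Since the coupled rates do not satisfy local balance, they fit an approximate product form. They also introduce isolation metrics and improve them numerically with a channel allocation table. The table has an entry for every vector of queue lengths, flows are reassigned as this vector changes, and the MVNOs must keep reporting it to each other. As the same authors point out, however, MVNOs are competitors who regard their traffic data as private.

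How much of the benefit of cooperation can be had without that exchange? A useful answer has to hold at each slice, since an operator is not compensated by a good network average. It also has to be uniform in the number of cells, both in the spectrum it needs and in the time it takes to recover from a bad allocation. This report gives such an answer for networks deployed in the plane.

\subsection{Related Works}
Flow-level models of interfering cells were studied in \cite{BBHP}, and the stability of queues with coupled rates in \cite{BJL}. For systems with many channels, McEliece and Sivarajan \cite{MS} showed that a linear program bounds the traffic carried by any assignment policy. A fixed assignment attains the bound asymptotically, but it is computed from all the loads. Stolyar \cite{Sto} studied random placement under packing constraints, with a fixed set of customer types. For the loss model he proved local stability of a fluid equilibrium without blocking.

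Another line of work uses reversible random access. Adaptive carrier-sense multiple access (CSMA) is throughput optimal on conflict graphs \cite{JW}, and throughput optimality without message passing is also possible under additive interference \cite{CP}. The closest design to ours is that of Huang and Lin \cite{HL}. They run CSMA on many virtual channels, with a stationary weight that depends on each link's share of the channels, and we borrow this idea. Their guarantee concerns total utility on a conflict graph, and their number of channels grows logarithmically with the network size.

Such chains can take exponentially long to mix, even on a square grid \cite{BGRT}, and this causes long starvation periods \cite{ZBLN}. Known ways to obtain size-independent delay alter the dynamics, by a decomposition of the graph \cite{SS} or by periodic resets \cite{LM}. Liu et al.\ \cite{LMRRW} instead show that a slowly mixing chain soon becomes locally stationary, which yields guarantees for sums over all vertices. To reach every vertex, we adapt the entropy argument of Holley and Stroock \cite{HS}. They used it to prove that stationary measures of stochastic Ising models are Gibbs measures in dimensions one and two.

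\subsection{Contributions}
We propose a policy that uses no coordinates, no partition of the network, no resets and no reassignment of flows. Under the assumptions of Section~\ref{sec:system}, our contributions are the following.
\begin{itemize}
\item The channel reservations satisfy local balance exactly. For fixed contracts, the performance of a slice does not depend on the traffic of the others (Theorem~\ref{th:product}).
\item Every locally feasible throughput and delay contract, if offered enough Poisson traffic, is met up to $O(\eps)$ with $O(\eps^{-2}\log\frac1\eps)$ bands. The throughput guarantee holds from every initial state, over a window independent of the network size (Theorem~\ref{th:main}, the main result).
\item No policy can improve the number of bands or the feasibility radius by more than a logarithmic factor. The geometric assumption cannot be replaced by a bound on the degree (Theorem~\ref{th:lower}).
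\end{itemize}
The proof does not bound the mixing time. It shows that local balance nearly holds around each slice after a bounded time, and that this already forces the slice's contract to be met.

Section~\ref{sec:system} gives the model and Section~\ref{sec:policy} the policy. Section~\ref{sec:analysis} analyzes the reservations, and Section~\ref{sec:kpi} derives the key performance indicators (KPIs). Section~\ref{sec:lower} gives the lower bounds and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{System Model}\label{sec:system}
\subsection{Slicing Configuration}
Let $\mathcal S$ be a finite set of slices, each located in one cell. The spectrum consists of $F$ bands that do not interfere with each other. Every band carries a copy of the same slicing configuration: slice $s$ owns the channels $(s,1),\dots,(s,Q_s)$, whose widths and overlaps with other cells are arbitrary. The single-MVNO scenario of \cite{HA} has this form, with five bands and one channel per slice in each.

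A \emph{pattern} $\omega$ is the set of active channels in a band. Transmit powers are fixed. Flow sizes are independent and exponential, with a mean that depends on the slice. We write $\mu_{s,q}(\omega)$ for the link capacity of $(s,q)\in\omega$ divided by the mean flow size. For example, the capacity may be the location-averaged Shannon capacity of \cite{HA}. We use only two properties. First, $\mu_{s,q}(\omega)$ does not increase when $\omega$ grows. Second, it depends only on the channels of the slices in a set $\mathcal D(s)$ that contains $s$.

A \emph{mode} $i$ of slice $s$ is a channel $(s,q)$ together with a positive value $\mu_i$ taken by the function $\mu_{s,q}$. Let $\mathcal I_s$ be the set of modes of $s$. Each slice also has a \emph{contract} $(c_s,\tau_s)$. It asks for a throughput of $Fc_s$ flows per unit time and a mean total delay of at most $\tau_s$.

\subsection{Network Geometry}
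Join two slices by an edge if they lie in a common set $\mathcal D(s)$. Let $B_n(s)$ be the ball of radius $n$ around $s$ in this graph.

\begin{assumption}\label{as}
For a constant $\kappa\ge2$ and every slice $s$, we have $|B_n(s)|\le\kappa n^2$ for all $n\ge1$, and $|\mathcal I_s|\le\kappa$. All the numbers $\mu_i$, $c_s$ and $\tau_s$ lie in $[1/\kappa,\kappa]$.
\end{assumption}

The two counting conditions hold for any deployment in the plane with bounded interference range and a bounded number of channels per band in each unit disc. This is what we mean by a planar network. The graph need not be planar, and the gains need not be symmetric. Constants in $O(\cdot)$ depend only on $\kappa$.

\subsection{Feasible Contracts}
A general policy decides which arrivals are blocked, which flows wait, and which channel serves each remaining flow, at any rate up to the link capacity. At any time a flow uses at most one channel, and a channel carries at most one flow. The policy does not see flow sizes. It may observe the entire network and move flows at any time, so all lookup tables are included.

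A policy \emph{meets} the contract of $s$ if the long-run expected completion rate $\theta_s$ is at least $Fc_s$, and the long-run mean number of flows in $s$ is at most $\tau_s\theta_s$. By Little's law, the second condition is the delay bound.

\begin{definition}\label{def}
The contracts are \emph{feasible on} $W\subseteq\mathcal S$ if there is a random pattern $\omega$ such that, for all $s\in W$,
\begin{equation}\label{eq:feas}
\bar\mu_s:=\E\sum_{q:(s,q)\in\omega}\mu_{s,q}(\omega)\ge c_s,
\qquad
\E\,\bigl|\{q:(s,q)\in\omega\}\bigr|\le\tau_s\bar\mu_s .
\end{equation}
\end{definition}

The averaging argument of \cite{MS} shows that this condition covers every policy.

\begin{prop}\label{pr:feas}
If, for some $F$ and some traffic, a policy meets the contracts of all slices in $W$, then the contracts are feasible on $W$.
\end{prop}
\begin{proof}
Consider the pattern of channels that carry flows in a uniformly chosen band, at a uniformly chosen time in $[0,T]$. Let $\omega$ follow a limit point of its law as $T\to\infty$. Flows complete no faster than the link capacities allow, so $Fc_s\le\theta_s\le F\bar\mu_s$. Distinct active channels carry distinct flows. Hence $F\,\E|\{q:(s,q)\in\omega\}|\le\tau_s\theta_s\le F\tau_s\bar\mu_s$.
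\end{proof}

\section{Proposing a Local Interference-Aware Channel Allocation}\label{sec:policy}
\subsection{Reservations}
In our policy, a slice reserves a mode and then serves at exactly the rate of that mode. Interference therefore restricts which reservations can coexist, but does not change how long they last.

For a set $\eta$ of modes, let $\omega(\eta)$ be the set of their channels. We call $\eta$ \emph{admissible} if it has at most one mode per channel, and $\mu_i\le\mu_{s,q}(\omega(\eta))$ for every $i\in\eta$, where $(s,q)$ is the channel of $i$. The condition for a mode of $s$ involves only $\mathcal D(s)$, which is a clique. Together with the monotonicity of the rates, this gives three properties.
\begin{itemize}
\item[(K1)] Subsets of admissible sets are admissible.
\item[(K2)] If $\eta$ is admissible and $i\in\mathcal I_s\setminus\eta$, then the admissibility of $\eta\cup\{i\}$ depends only on the modes of $\eta$ in $B_1(s)$.
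\item[(K3)] The union of two admissible sets is admissible if their slices are at distance at least two from each other.
\end{itemize}

A \emph{state} $X=(\eta^1,\dots,\eta^F)$ lists an admissible set for each band. We also view $X$ as a set of \emph{sites} $j=(f,i)$, where $f$ is a band and $i$ a mode. We write $\mu_j=\mu_i$ and $X+j=X\cup\{j\}$. The reserved rate and the number of reservations of slice $s$, relative to its contract, are
\begin{equation}
M_s(\eta)=\frac1{c_s}\sum_{i\in\eta\cap\mathcal I_s}\mu_i,
\qquad
N_s(\eta)=\frac{|\eta\cap\mathcal I_s|}{\tau_sc_s}.
\end{equation}
Both lie in $[0,\kappa^3]$. Let $M_s(X)$ and $N_s(X)$ be their averages over the $F$ bands.

\subsection{Probing Rule}
Fix $\eps\in(0,1/10]$. We say that slice $s$ is \emph{off target} if $M_s(X)<1-2\eps$ or $N_s(X)>1+2\eps$. To penalize this, we set
\begin{equation}\label{eq:par}
\beta=50\kappa^4\eps^{-4},\qquad
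\gamma=\frac{\ln\beta}{\eps},\qquad
g(x)=\beta\min\{1,e^{\gamma x}\},\qquad
\psi(x)=\int_{-\infty}^xg(y)\,\mathrm dy,
\end{equation}
and define
\begin{equation}
U_s(X)=\psi\bigl(1-2\eps-M_s(X)\bigr)+\psi\bigl(N_s(X)-1-2\eps\bigr).
\end{equation}
For a site $j\notin X$ of slice $s$, let
\begin{equation}
\nu_j(X)=\exp\bigl(-F\,[U_s(X+j)-U_s(X)]\bigr).
\end{equation}
Slice $s$ computes $\nu_j$ from its own contract and its own reservations. Since $0<g\le\beta$ and $\gamma\ge1$, we have
\begin{equation}\label{eq:bounds}
0\le U_s\le2\beta\kappa^3,\qquad L^{-1}\le\nu_j\le L,\qquad\text{where } L=e^{2\beta\kappa^2}.
\end{equation}

\begin{algorithm}[!t]
\caption{Channel allocation at slice $s$}\label{alg}
\begin{algorithmic}[1]
\STATE Probe each own site $j\notin X$ at rate $\mu_j\nu_j(X)$. If $X+j$ is admissible, reserve $j$.
\STATE Admit an arriving flow if the slice holds fewer than $Q_s^{\max}=\lfloor(1+3\eps)\tau_sc_sF\rfloor$ flows.
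\STATE Whenever a flow waits and a reservation is idle, give the oldest waiting flow a uniformly chosen idle reservation $j$. Serve it at rate $\mu_j$, and release $j$ when it completes.
\STATE Release each idle reservation $j$ at rate $\mu_j$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} states the policy. To test admissibility, reserved channels emit a pilot even when idle. A probing slice checks its own rate, and a neighbor objects if the probe would push one of its channels below its reserved rate. This bit is the only message. As in idealized CSMA, probes take no time.

A slice holds its reservations whether or not it has traffic. If its load is below its contract, it may declare a smaller $c_s\ge1/\kappa$, which preserves feasibility.

\section{Queueing Theoretic Analysis}\label{sec:analysis}
\subsection{Steady-State Probability Distribution}
Throughout, the arrival processes are independent of the flow sizes and of the random choices of the policy. Unless stated otherwise, they are arbitrary.

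\begin{theorem}\label{th:product}
Under Algorithm~\ref{alg}, $X(t)$ is an irreducible reversible Markov chain whose stationary distribution is proportional to
\begin{equation}
\Phi(X)=\prod_{s\in\mathcal S}e^{-FU_s(X)}
\end{equation}
on the admissible states. For given contracts and a given initial state, the joint law of $X(\cdot)$ and the queue of slice $s$ does not depend on the arrivals at the other slices.
\end{theorem}
\begin{proof}
A reservation $j$ ends at rate $\mu_j$, whether it is idle or busy. Thus $X(\cdot)$ is a Markov chain that can be generated independently of all arrivals. It is irreducible by (K1). The identity $\Phi(X)\mu_j\nu_j(X)=\Phi(X+j)\mu_j$ is the balance equation for each pair of opposite transitions. Finally, a flow completes exactly when its reservation leaves $X$. Hence the queue of $s$ is determined by $X(\cdot)$, the arrivals at $s$, and the choices of $s$ in Step~3.
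\end{proof}

\subsection{Approach to Local Balance Around a Slice}
Let $p$ be a strictly positive distribution on the states, such as the law of $X(t)$ for $t>0$. For $\Lambda\subseteq\mathcal S$, let $X_\Lambda$ be the part of $X$ that belongs to $\Lambda$, and let $p_\Lambda$ be its law. Consider a site $j$ of $\Lambda$ and a state $\zeta$ supported on $\Lambda$, with $j\notin\zeta$ and $\zeta+j$ admissible. The probability fluxes between $\zeta$ and $\zeta+j$ are
\begin{equation}\label{eq:flux}
\begin{split}
\Gamma^+_\Lambda(j,\zeta)&=\mu_j\nu_j(\zeta)\,p\bigl(X_\Lambda=\zeta,\ X+j\text{ admissible}\bigr),\\
\Gamma^-_\Lambda(j,\zeta)&=\mu_j\,p_\Lambda(\zeta+j).
\end{split}
\end{equation}
Both are positive. Let $\sigma(a,b)=(a-b)\ln(a/b)$. For a fixed slice $s$, write $B_n=B_n(s)$ and define
\begin{equation}
e_\Lambda(j)=\sum_\zeta\sigma\bigl(\Gamma^+_\Lambda(j,\zeta),\Gamma^-_\Lambda(j,\zeta)\bigr),
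\qquad
\mathcal E_n=\frac1F\sum_{j\text{ site of }B_n}e_{B_n}(j).
\end{equation}
The quantity $\mathcal E_n\ge0$ measures the failure of local balance in $B_n$, per band. Let $\bar{\mathcal E}_n$ be its average over $t\in(0,T]$ when $p$ is the law of $X(t)$.

\begin{prop}\label{pr:balance}
Let Assumption~\ref{as} hold. For an integer $r\ge1$ and $\delta>0$, put
\begin{equation}\label{eq:T0}
R=2^{\lceil24\kappa^3L/\delta\rceil}\,r,\qquad T_0=6\beta\kappa^4R^2/\delta .
\end{equation}
Then $\bar{\mathcal E}_r\le\delta$ for every $F$, every slice $s$, every initial state and every $T\ge T_0$.
\end{prop}
\begin{proof}
The proof is in Appendix~\ref{app:balance}.
\end{proof}

\subsection{From Local Balance to Contracts}
From now on, let $r$ be the least integer $r\ge2$ such that
\begin{equation}\label{eq:r}
2\beta\kappa r^2(1-\eps/2)^{r-1}\le1 .
\end{equation}
We also set
\begin{equation}\label{eq:const}
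\begin{gathered}
F_0=4\kappa^6\eps^{-2}\ln\beta,\qquad m=\kappa^2r^2,\\
A=4m\kappa(2L^2)^m\sqrt{2m\kappa L}\,\ln L,\qquad \delta=\Bigl(\frac{\eps}{2A}\Bigr)^2,
\end{gathered}
\end{equation}
and take $T_0$ from \eqref{eq:T0}. These constants depend only on $\kappa$ and $\eps$, and
\begin{equation}
F_0=O\bigl(\eps^{-2}\log\tfrac1\eps\bigr),\qquad
r=O\bigl(\eps^{-1}\log\tfrac1\eps\bigr),\qquad
\ln\ln T_0=O\bigl(\eps^{-6}\log^2\tfrac1\eps\bigr).
\end{equation}

\begin{prop}\label{pr:static}
Let Assumption~\ref{as} hold, let $F\ge F_0$, and let the contracts be feasible on $B_r(s)$. Then every strictly positive distribution $p$ satisfies
\begin{equation}
p(s\text{ is off target})\le\frac{\eps}{50}\Bigl(49+\sqrt{\mathcal E_r/\delta}\Bigr).
\end{equation}
\end{prop}
\begin{proof}
The proof is in Appendix~\ref{app:static}.
\end{proof}

The idea is to replace the contents of one band, inside a ball, by a feasible pattern. Under local balance this cannot lower the total penalty much. So the gain inside the ball must be offset by a loss at its boundary. If $s$ were often off target, these losses would have to grow exponentially with the radius, which Assumption~\ref{as} rules out.

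\section{Network KPIs}\label{sec:kpi}
\subsection{Slice Throughput and Delay}

\begin{theorem}\label{th:main}
Consider a network of any size that satisfies Assumption~\ref{as} and runs Algorithm~\ref{alg} with $\eps\in(0,1/10]$ on $F\ge F_0$ bands. Let $s$ be a slice such that the contracts are feasible on $B_r(s)$, and let its flows arrive as a Poisson process of rate at least $Fc_s$. Then the following hold, whatever the traffic of the other slices.
\begin{enumerate}
\item[(a)] From every initial state and for every $T\ge T_0$, the expected number of flows that $s$ completes in $[0,T]$ is at least $(1-4\eps)Fc_sT$.
\item[(b)] In steady state, the throughput of $s$ is at least $(1-4\eps)Fc_s$, and its mean total delay, including waiting, is at most $(1+12\eps)\tau_s$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\chi(t)$ be the indicator that $s$ is off target. Propositions~\ref{pr:balance} and~\ref{pr:static}, with the concavity of the square root, give
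\begin{equation}\label{eq:chi}
\frac1T\int_0^T\E\chi(t)\,\mathrm dt\le\eps .
\end{equation}

Let $Y$ be the number of flows in $s$, and $d$ their total completion rate. Put $k=\lceil(1+2\eps)\tau_sc_sF\rceil$ and $\ell=Q_s^{\max}-k$. Then $\ell\ge\eps F/\kappa^2-2\ge2/\eps$. If $\chi=0$ and $Y\ge k$, the slice has at least as many flows as reservations. All reservations are then busy, so $d=Fc_sM_s(X)$. Consequently,
\begin{equation}\label{eq:d}
d\ge Fc_s(1-2\eps-\chi)\qquad\text{whenever }Y\ge k .
\end{equation}

For $0\le y\le Q_s^{\max}$, let $h(y)=\max\{y-k,0\}/\ell\in[0,1]$ and $V(y)=\sum_{x=1}^y(1-h(x))$. Arrivals contribute at least $Fc_s(1-h(Y)-1/\ell)$ to the drift of $V(Y)$. This also holds for a full queue, where $h(Y)=1$. Completions contribute $-d\,(1-h(Y))$. Since $h(Y)=0$ for $Y\le k$, \eqref{eq:d} shows that the drift plus $d$ is at least
\[
Fc_s\bigl(1-h(Y)-1/\ell\bigr)+d\,h(Y)\ \ge\ Fc_s\bigl(1-2\eps-\chi-1/\ell\bigr).
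\]
We take expectations and integrate over $[0,T]$. Using \eqref{eq:chi} and $0\le V\le Q_s^{\max}\le2\kappa Fc_s$, we obtain
\[
\frac1T\,\E\int_0^Td(t)\,\mathrm dt\ \ge\ Fc_s\Bigl(1-3\eps-\frac\eps2-\frac{2\kappa}T\Bigr).
\]
Since $T_0\ge4\kappa/\eps$, part (a) follows.

The reservations, together with the queue length and the busy reservations of $s$, form a finite Markov chain. It can reach the empty state from everywhere, so it has a unique stationary distribution. Letting $T\to\infty$ in (a) gives the throughput bound in (b). By Little's law, the mean delay is at most
\[
\frac{Q_s^{\max}}{(1-4\eps)Fc_s}\le\frac{1+3\eps}{1-4\eps}\,\tau_s\le(1+12\eps)\tau_s. \qedhere
\]
\end{proof}

Because the initial state is arbitrary, part (a) applies to every time window of length at least $T_0$. If the arrival rate equals $Fc_s$, part (b) bounds the blocking probability by $4\eps$.

\subsection{Comparison with Cooperative Allocation}
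Take any centralized policy under Poisson traffic, for example a lookup table found by exhaustive search. Use its throughputs and mean delays as the contracts. By Proposition~\ref{pr:feas}, they are feasible on all of $\mathcal S$. If Assumption~\ref{as} holds and $F\ge F_0$, Algorithm~\ref{alg} therefore matches that policy at all slices simultaneously, up to the factors $1-4\eps$ and $1+12\eps$. Each slice needs to know only its own contract and the common parameters $\kappa$, $\eps$ and $F$.

\subsection{Isolation Metrics}
The metrics of \cite{HA} record how the delay and throughput of one service respond when the traffic of another is increased. By Theorem~\ref{th:product}, both curves are constant as long as the contracts are fixed. The variances of delay and throughput deviation (VDD and VTD) are therefore exactly zero, for every $F$. If $\tau_s$ is chosen as the zero-interference reference delay and the hypotheses of Theorem~\ref{th:main} hold, the average delay deviation (ADD) of the slice is at most $1+12\eps$.

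Theorem~\ref{th:main} also limits the effect of overbooking. It does not require feasibility outside $B_r(s)$, so infeasible contracts farther away cannot break the guarantee at $s$.

\section{Limits on Other Policies}\label{sec:lower}
The \emph{conflict network} on a graph $H$ has one slice per vertex, with one channel per band. A channel has rate $1$ if no neighbor in $H$ is active in its band, and rate $0$ otherwise.

We call a policy on such networks \emph{local} if the resulting system has the following form. Each slice has a state, which may include messages, and an independent Poisson clock of a common finite rate. At each tick, the slice redraws its state by a common randomized rule that depends on its own state and on the multiset of its neighbors' states. Arrivals and completions occur at ticks, and all slices start in the same empty state. With equal contracts and equal Poisson traffic, Algorithm~\ref{alg} is local.

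\begin{theorem}\label{th:lower}
The following hold for conflict networks.
\begin{enumerate}
\item[(a)] Let $H$ be a single vertex, with the feasible contract $(1,1)$ and Poisson arrivals of rate $F$. If a policy in a stationary regime has throughput at least $(1-\eps)F$ and mean delay at most $1+\eps$, then $F\ge(1-4\eps)/(24\eps^2)$.
\item[(b)] Let $H$ be a cycle of length $4n+3$. The contracts $(1/2,1)$ are feasible on every ball $B_n(s)$. Under any policy, some slice has throughput at most $\bigl(1-\frac1{4n+3}\bigr)F/2$.
\item[(c)] Let $\Delta$ be sufficiently large. For every $F$, every $T$ and every local policy, there is a $\Delta$-regular graph $H$ on which the contracts $(1/2,1)$ are feasible, but every slice completes at most $4FT\ln\Delta/\Delta$ flows in $[0,T]$ in expectation.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:lower}.
\end{proof}

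By part (a), our policy needs only a logarithmic factor more bands on a planar network of any size than the best policy may need in a single cell. By part (b), a feasibility radius of order $1/\eps$ is necessary. By part (c), a size-independent recovery time requires a restriction on the geometry, even if neighbors exchange all their data.

\section{Conclusion}\label{sec:conclusion}
We showed that, in a planar network with enough identical bands, operators can nearly match any centralized channel allocation at every slice without exchanging their loads. The proposed policy isolates the slices exactly, and its reservations have a product-form distribution. Neither the number of bands nor the recovery time depends on the number of cells.

The result is one of principle. The bound $T_0$ is very large, and probing rates may be exponential in a power of $1/\eps$. It remains open whether these can be made practical, and whether Theorem~\ref{th:main}(a) holds for this policy in three-dimensional deployments.

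\appendices
\section{Proof for Proposition~\ref{pr:balance}}\label{app:balance}
We follow the scheme of \cite{HS}. Two points need extra care: some transition rates are zero, and the estimates must be uniform in $F$. Write $\partial_n=B_n\setminus B_{n-1}$. Since $\ln x\ge1-1/x$, we have
\begin{equation}\label{eq:sigma}
\sigma(a,b)\ge\frac{(a-b)^2}{\max\{a,b\}} .
\end{equation}

\emph{Step 1: Monotonicity.}
Let $\Lambda\subseteq\Lambda'$ and let $j$ be a site of $\Lambda$. By (K1), and because $\nu_j$ depends only on the slice of $j$, each flux $\Gamma^\pm_\Lambda(j,\zeta)$ is the sum of the fluxes $\Gamma^\pm_{\Lambda'}(j,\zeta')$ with $\zeta'_\Lambda=\zeta$. The function $\sigma$ is convex and homogeneous of degree one, hence subadditive. Therefore $e_\Lambda(j)\le e_{\Lambda'}(j)$, and
\begin{equation}\label{eq:mono}
\mathcal E_n-\mathcal E_{n-1}\ge\frac1F\sum_{j\text{ site of }\partial_n}e_{B_n}(j).
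\end{equation}

\emph{Step 2: Entropy balance in a ball.}
Let $\Lambda=B_n$ with $n\ge1$, and let $p$ be the law of $X(t)$. Define
\[
H_n(t)=\frac1F\sum_\zeta p_\Lambda(\zeta)\ln p_\Lambda(\zeta)+\sum_{s'\in\Lambda}\E\,U_{s'}(X(t)).
\]
There are at most $2^{\kappa F|\Lambda|}$ states $\zeta$. By \eqref{eq:bounds}, $H_n$ stays in $[-\kappa|\Lambda|,\,2\beta\kappa^3|\Lambda|]$, an interval of length at most $3\beta\kappa^4n^2$. It is continuous for $t\ge0$ and smooth for $t>0$.

Put $\Gamma^0=\mu_j\nu_j(\zeta)p_\Lambda(\zeta)$, so that $\Gamma^0\ge\Gamma^+$. Omitting the arguments of the fluxes, the forward equation gives
\begin{equation}\label{eq:dH}
H_n'(t)=\frac1F\sum_{j,\zeta}(\Gamma^+-\Gamma^-)\ln\frac{\Gamma^-}{\Gamma^0}.
\end{equation}
If $j$ is a site of $B_{n-1}$, then $\Gamma^0=\Gamma^+$ by (K2), and the summand equals $-\sigma(\Gamma^+,\Gamma^-)$. By Step~1, these sites together contribute at most $-\mathcal E_{n-1}$.

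If $j$ is a site of $\partial_n$, the summand is positive only when $\Gamma^+<\Gamma^-<\Gamma^0$. In that case $\ln x\le\sqrt x$ and \eqref{eq:sigma} bound it by
\[
(\Gamma^--\Gamma^+)\sqrt{\Gamma^0/\Gamma^-}\ \le\ \min\Bigl\{\sqrt{\Gamma^0\,\sigma(\Gamma^+,\Gamma^-)},\ \Gamma^0\Bigr\}.
\]
For each site, $\sum_\zeta\Gamma^0\le\kappa L$, and $\partial_n$ has at most $\kappa F|\partial_n|$ sites. Put $a_n=\kappa^2L|\partial_n|$. The Cauchy--Schwarz inequality and \eqref{eq:mono} yield
\[
H_n'(t)\le-\mathcal E_{n-1}+\min\Bigl\{\sqrt{a_n(\mathcal E_n-\mathcal E_{n-1})},\ a_n\Bigr\}.
\]
The bound by $a_n$ shows that all the averages $\bar{\mathcal E}_n$ are finite. Averaging over time and using Jensen's inequality, we get
\begin{equation}\label{eq:avg}
\bar{\mathcal E}_{n-1}\le\frac{3\beta\kappa^4n^2}T+\min\Bigl\{\sqrt{a_n(\bar{\mathcal E}_n-\bar{\mathcal E}_{n-1})},\ a_n\Bigr\}.
\end{equation}

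\emph{Step 3: Quadratic growth.}
Suppose that $\bar{\mathcal E}_r>\delta$, and let $r<n\le R$. The first term on the right of \eqref{eq:avg} is at most $\delta/2\le\bar{\mathcal E}_{n-1}/2$. Hence $\bar{\mathcal E}_{n-1}\le2a_n$, so $\partial_n$ is nonempty. We also get $\bar{\mathcal E}_n\ge\bar{\mathcal E}_{n-1}+\bar{\mathcal E}_{n-1}^2/(4a_n)$. Together these imply
\[
\frac1{\bar{\mathcal E}_{n-1}}-\frac1{\bar{\mathcal E}_n}\ge\frac1{4a_n+\bar{\mathcal E}_{n-1}}\ge\frac1{6\kappa^2L|\partial_n|}.
\]
On each block $b<n\le2b$, the Cauchy--Schwarz inequality gives
\[
\sum_{b<n\le2b}\frac1{|\partial_n|}\ge\frac{b^2}{|B_{2b}|}\ge\frac1{4\kappa}.
\]
The range $r<n\le R$ consists of $\lceil24\kappa^3L/\delta\rceil$ such blocks. Summing over it gives $1/\bar{\mathcal E}_r\ge1/\delta$, a contradiction. \qed

\section{Proof for Proposition~\ref{pr:static}}\label{app:static}
For each slice $s'$, put
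\[
u_{s'}=g\bigl(1-2\eps-M_{s'}(X)\bigr),\qquad v_{s'}=g\bigl(N_{s'}(X)-1-2\eps\bigr),\qquad z_{s'}=u_{s'}+v_{s'}.
\]
Then $z_{s'}\le2\beta$ always, and $z_{s'}\ge\beta$ when $s'$ is off target. We will bound $Z_0$, where $Z_n=\sum_{s'\in B_n}\E_pz_{s'}$.

\emph{Step 1: A reference set.}
Draw a pattern $\omega$ satisfying \eqref{eq:feas} on $B_r$. Give each active channel of positive rate the mode with exactly that rate. The resulting set is admissible. Independently, keep the modes of each $s'\in B_r$ with probability $c_{s'}/\bar\mu_{s'}$, and delete all other modes. We obtain a random admissible set $\eta^*$, taken independent of $X$, with
\begin{equation}\label{eq:ref}
\E M_{s'}(\eta^*)=1,\qquad\E N_{s'}(\eta^*)\le1\qquad(s'\in B_r).
\end{equation}

Fix $n$ with $1\le n\le r-1$, and let $\alpha^*$ be the part of $\eta^*$ in $B_{n-1}$. For a band $f$, form $X^f$ from $X$ by deleting the modes of $B_n$ in band $f$ and inserting $\alpha^*$ there. By (K1) and (K3), $X^f$ is admissible. Define
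\[
D_f=F\sum_{s'\in B_n}\bigl[U_{s'}(X)-U_{s'}(X^f)\bigr].
\]
The slices of $B_r$ have at most $m$ modes in total, so \eqref{eq:bounds} gives $|D_f|\le2m\ln L$.

\emph{Step 2: An upper bound from local balance.}
Let $\Lambda=B_r$. Let $J_f$ be the sum of $|\Gamma^+_\Lambda-\Gamma^-_\Lambda|$ over all pairs $(j,\zeta)$ with $j$ in band $f$. Split each state on $\Lambda$ as $\xi+\alpha$, where $\alpha$ consists of its sites of $B_n$ in band $f$, and $\xi$ is the rest. For a fixed $\xi$, the allowed sets $\alpha$ form a family that is closed under subsets and has at most $2^{\kappa|B_n|}\le2^m$ members. Put
\[
w(\alpha)=\frac{\Phi(\xi+\alpha)}{\Phi(\xi)}\in[L^{-m},L^m],\qquad \varphi(\alpha)=\frac{p_\Lambda(\xi+\alpha)}{w(\alpha)} .
\]
Since $n\le r-1$, (K2) shows that for $j\notin\alpha$ with $\alpha+j$ allowed,
\[
\Gamma^+_\Lambda(j,\xi+\alpha)-\Gamma^-_\Lambda(j,\xi+\alpha)=\mu_j\,w(\alpha+j)\bigl[\varphi(\alpha)-\varphi(\alpha+j)\bigr].
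\]
Let $J_f(\xi)$ be the sum of the absolute values of these differences, so that $\sum_\xi J_f(\xi)\le J_f$. Adding the sites of $\alpha$ one at a time gives $|\varphi(\alpha)-\varphi(\emptyset)|\le\kappa L^mJ_f(\xi)$.

Let $\hat p$ be the distribution under which $\xi$ has the same law as under $p_\Lambda$, while the conditional law of $\alpha$ is proportional to $w$. Then $\hat p(\xi+\alpha)=w(\alpha)\bar\varphi$, where $\bar\varphi$ is the $w$-weighted mean of $\varphi$. Since $|\varphi(\alpha)-\bar\varphi|\le2\kappa L^mJ_f(\xi)$,
\begin{equation}\label{eq:tv}
\|p_\Lambda-\hat p\|_1\le2\kappa(2L^2)^mJ_f .
\end{equation}

Now fix $\xi$ and $\eta^*$, and note that $D_f=\ln w(\alpha^*)-\ln w(\alpha)$. Under $\hat p$, the conditional mean of $\ln w(\alpha)$ plus the conditional entropy of $\alpha$ equals $\ln\sum_\alpha w(\alpha)$, which is at least $\ln w(\alpha^*)$. The entropy is at most $\kappa|B_n|$. Hence $\E_{\hat p}D_f\le\kappa|B_n|$, and by \eqref{eq:tv},
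\[
\E_pD_f\le\kappa|B_n|+4m\kappa(2L^2)^m(\ln L)\,J_f .
\]
The set $\Lambda$ has at most $mF$ sites, and $\sum_\zeta(\Gamma^+_\Lambda+\Gamma^-_\Lambda)\le2\kappa L$ for each of them. By \eqref{eq:sigma} and the Cauchy--Schwarz inequality, $\frac1F\sum_fJ_f\le\sqrt{2m\kappa L\,\mathcal E_r}$. Therefore
\begin{equation}\label{eq:upper}
\frac1F\sum_f\E_pD_f\le\kappa|B_n|+A\sqrt{\mathcal E_r}.
\end{equation}

\emph{Step 3: A lower bound from feasibility.}
The function $\ln g$ is $\gamma$-Lipschitz, so
\[
\psi(x+y)\le\psi(x)+g(x)\,y+2\gamma g(x)\,y^2\qquad\text{whenever }\gamma|y|\le1 .
\]
Fix a slice in $B_n$ and omit its index. Passing from $X$ to $X^f$ changes $M(X)$ by $(M(\alpha^*)-M(\eta^f))/F$, and similarly for $N(X)$. Both changes are at most $\kappa^3/F$ in absolute value. Since $F\ge F_0=4\kappa^6\gamma/\eps$, we get
\[
F\bigl[U(X)-U(X^f)\bigr]\ge u\bigl[M(\alpha^*)-M(\eta^f)\bigr]+v\bigl[N(\eta^f)-N(\alpha^*)\bigr]-\frac\eps2z .
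\]

We average this over $f$ and $\eta^*$, and write $M=M(X)$ and $N=N(X)$. Because $g(-\eps)=1$, we have $u\le1$ when $M>1-\eps$, and $v\le1$ when $N<1+\eps$. Considering these cases separately gives
\begin{equation}\label{eq:cases}
uM\le(1-\eps)u+\kappa^3,\qquad vN\ge(1+\eps)v-\kappa^3 .
\end{equation}
For a slice in $B_{n-1}$, \eqref{eq:ref} and \eqref{eq:cases} show that the average is at least
\[
u(1-M)+v(N-1)-\frac\eps2z\ \ge\ \frac\eps2z-2\kappa^3 .
\]
A slice in $B_n\setminus B_{n-1}$ has no modes in $\alpha^*$, so its average is at least
\[
-uM+vN-\frac\eps2z\ \ge\ -\Bigl(1-\frac\eps2\Bigr)z-\kappa^3 .
\]
Put $\rho=1-\eps/2$. Summing over $B_n$ and taking expectations gives
\begin{equation}\label{eq:lowerD}
\frac1F\sum_f\E_pD_f\ge Z_{n-1}-\rho Z_n-2\kappa^3|B_n| .
\end{equation}

\emph{Step 4: Iteration over the radius.}
By \eqref{eq:upper}, \eqref{eq:lowerD} and Assumption~\ref{as},
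\[
Z_{n-1}\le\rho Z_n+3\kappa^4n^2+A\sqrt{\mathcal E_r}\qquad(1\le n\le r-1).
\]
We have $Z_{r-1}\le2\beta\kappa r^2$ and $\sum_{n\ge1}n^2\rho^{n-1}\le16\eps^{-3}$. Iterating and using \eqref{eq:r},
\[
Z_0\le1+48\kappa^4\eps^{-3}+\frac{2A}\eps\sqrt{\mathcal E_r}\le\kappa^4\eps^{-3}\Bigl(49+\sqrt{\mathcal E_r/\delta}\Bigr).
\]
By Markov's inequality, $p(s\text{ is off target})\le Z_0/\beta$. Substituting $\beta=50\kappa^4\eps^{-4}$ completes the proof. \qed

\section{Proof for Theorem~\ref{th:lower}}\label{app:lower}
\emph{Part (a).}
Let $Y$ be the number of flows. Let $b\le F$ and $d\le\min\{Y,F\}$ be the instantaneous admission and completion rates. Their common mean is the throughput, which lies in $[(1-\eps)F,F]$. Thus $\E\max\{F-Y,0\}\le\eps F$. Little's law gives $\E Y\le(1+\eps)F$, so $\E|Y-F|\le3\eps F$. With $k=\lceil6\eps F\rceil$, it follows that $\Pr(|Y-F|<k)\ge1/2$.

Define $V$ by letting $V(y+1)-V(y)$ be $(y-F+\frac12)/k$, truncated to $[-1,1]$. This function is convex, and its second difference is $1/k$ when $|y-F|<k$. The drift of $V(Y)$ is therefore at least
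\[
\frac Fk\,\mathbf 1\{|Y-F|<k\}-(F-b)-(F-d).
\]
Since $V$ is Lipschitz and $\E Y$ is finite, the mean drift is zero. Hence $1/(2k)\le2\eps$. This gives $6\eps F+1\ge1/(4\eps)$, which is the claim.

\emph{Part (b).}
The ball $B_n(s)$ is a path of $4n+1$ consecutive vertices of $H$. Activating its odd or its even vertices, with equal probabilities, satisfies \eqref{eq:feas}. On the whole cycle, at most $2n+1$ slices have positive rate in a band. So some slice has throughput at most $(2n+1)F/(4n+3)$.

\emph{Part (c).}
We use the indistinguishability argument for graphs of large girth, as in \cite{Lin}. By \cite{Bol}, for all large $\Delta$ there are $\Delta$-regular graphs $H'$ of arbitrarily large girth in which every independent set contains at most a fraction $3\ln\Delta/\Delta$ of the vertices. The slices with positive rate in a band form an independent set. Hence, under any policy, some slice of $H'$ completes at most $3FT\ln\Delta/\Delta$ flows in $[0,T]$ in expectation.

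Let $H$ be the bipartite double cover of $H'$. It is $\Delta$-regular, and its girth is at least that of $H'$. Activating one of its two sides at random shows that the contracts $(1/2,1)$ are feasible.

Let $\lambda$ be the clock rate of the local policy. A vertex at distance more than $k$ from a slice can affect its history during $[0,T]$ only if there is a path of $k$ vertices, ending at the slice, whose clocks tick in order within $[0,T]$. This has probability at most $(\Delta\lambda T)^k/k!$. When the girth is large, the balls of radius $k+1$ in $H$ and $H'$ are all the same tree. We can then couple the clocks and random choices around any slice of $H$ and any slice of $H'$ so that their histories agree, except with a probability that tends to zero as $k\to\infty$.

The number of completions at a slice is at most its number of ticks, a Poisson variable of mean $\lambda T$. The two expected numbers of completions therefore differ by at most $FT\ln\Delta/\Delta$ once $k$ and the girth are large enough. This proves the claim. \qed

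\end{document}
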